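# MEASURABLE BAYES RULES ON ANALYTIC CONCEALED STATE SPACES

Claude

*Autonomous unpublished manuscript*

A decision model with incomplete information is transformed into one with complete information by means of a Bayes rule that is jointly measurable in prior, action and observation. For countably generated observed spaces, such a rule always exists if the concealed space is standard Borel. We show that no other analytic space has this property. Over any other analytic space, used also as the action space, there is a two-stage model in which one plan based on the posterior earns 1 for all priors, while every plan based on the observations and measurable in the prior earns 0 for some prior. The proof uses Borel determinacy, and no fixed finite number of iterated power sets of the integers suffices. The same characterization for coanalytic spaces is equivalent to the perfect set property for coanalytic sets.

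*AMS 2020 subject classifications.* Primary 90C40, 28A50; Secondary 03E15.

*Key words and phrases.* Decision model, concealed state space, analytic space, disintegration, Borel determinacy.

## 0. Introduction

Rhenius [11] transforms a Markovian decision model with incomplete information into an equivalent model whose state contains the posterior distribution of the concealed state (see also Yushkevich [12]). His action space is arbitrary and his observed space need only be countably generated, but the concealed space has to be standard Borel. This assumption supplies the measurable maps that update the posterior. We call these maps a filter, and ask how far the assumption can be weakened.

The natural candidates are the analytic spaces. On these a single probability measure always has regular conditional distributions (Blackwell [1]; for necessary and sufficient conditions see Faden [4]). Bogachev and Malofeev [3, Theorem 3.4] add a parameter and obtain versions that are measurable for the σ-algebra generated by the analytic sets. Their Corollary 3.6 asserts ordinary joint measurability on products of Souslin spaces, which would give filters on all analytic spaces.

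That corollary is incorrect, and Section 2 contains a short counterexample. Our main result, Theorem 5, says much more: filters exist in all models over an analytic concealed space **only if that space is standard Borel**. Thus Rhenius's assumption cannot be relaxed to admit even one further analytic space. The obstruction differs from that of Blackwell and Ryll-Nardzewski [2], since we do not require conditional distributions to be everywhere proper.

The closest earlier work in method is that of Reimann and Slaman [10]. They use Borel determinacy to show that, for each $n$, all but countably many binary sequences are $n$-random for some atomless measure. Theorem 4 extends this to a separation theorem for arbitrary analytic sets. Their unprovability theorem then gives a lower bound on the axioms that our result needs (Section 7).

Section 5 treats coanalytic and projective spaces, where the answer depends on further axioms. Section 6 shows that for a *fixed* initial distribution the equivalence of the two models survives the loss of the filter exactly on universally measurable spaces. The notation is mostly that of [11].

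## 1. Definitions

Let $\Omega=\{0,1\}^{\mathbb N}$, let $\lambda$ be the coin-tossing measure, and let $P(\Omega)$ be the compact space of probability measures (p.m.'s) on $\Omega$. We identify $\Omega^2$ with $\Omega$ when convenient. Sections of sets are written with subscripts.

The concealed space is a nonempty set $X\subset\Omega$ with the trace σ-algebra. Up to isomorphism this covers every countably generated σ-algebra that separates points. The space $X$ is standard Borel, or analytic, exactly when it is a Borel, or analytic, subset of $\Omega$. Fix $x_0\in X$.

The space $V$ of p.m.'s on $X$ is identified with the set of $\mu\in P(\Omega)$ that give $X$ outer measure 1, again with the trace σ-algebra. Every atom of a measure in $V$ lies in $X$.

A Markovian decision model (MDM) over $X$ consists of

- a countably generated observed space $Z$ and a measurable action space $A$;
- sets $D_n(z)\subset A$ of available actions, with measurable graphs;
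- an initial p.m. $q_0$ on $Z\times X$ and transition probabilities (t.p.'s) $q_n$ from $Z\times X\times A$ to $Z\times X$;
- measurable rewards $r_n(z,x,a)$.

The randomized plans that use only the observed history form the set $\Delta$, and $G_\sigma$ is the expected total reward of $\sigma\in\Delta$. As in [11], the expectation of $\sum r_n^+$ or that of $\sum r_n^-$ is assumed bounded over $\Delta$.

For $\theta=(z,v,a)\in Z\times V\times A$ put
$$u_n(\theta;\cdot)=\int q_n(z,x,a;\cdot)\,v(dx).$$
Let $\bar u_n(\theta;\cdot)$ and $m_n(\theta)$ be its marginals on $Z$ and $X$. For $n=0$ put $u_0=q_0$ and omit $\theta$. A *filter* is a sequence of measurable maps $g_n$ **with values in $V$** such that
$$u_n(\theta;C\times E)=\int_C g_n(\theta,z')(E)\,\bar u_n(\theta;dz') \tag{1}$$
for all $\theta$ and all measurable $C,E$. We call $X$ *admissible* if every MDM over $X$ has a filter.

Every t.p. from a measurable space to $Z\times\Omega$ has a jointly measurable factorization of the form (1) ([11, Section 3], [5, Theorem 2.29]). So (1) always has measurable solutions $\hat g_n$ with values in $P(\Omega)$. For each $\theta$ they are unique up to $\bar u_n(\theta;\cdot)$-null sets.

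Let $p_n(\theta;\cdot)$ be the law of $(z',\hat g_n(\theta,z'))$ under $\bar u_n(\theta;\cdot)$. If all these laws give $Z\times V$ outer measure 1, we say that the *transformed model* exists. It has state space $Z\times V$, t.p.'s $p_n$, and rewards $s_n(z,v,a)=\int r_n(z,x,a)\,v(dx)$. Its plans form a set $\Gamma\supset\Delta$. A plan $\Pi\in\Gamma$ induces a p.m. $Q_\Pi$ on trajectories and a total reward $F_\Pi$. When a filter exists, this is model (2) of [11].

We use the following facts about Polish spaces. The numbers refer to Kechris [8].

**(A)** A measurable map from an arbitrary subset of a Polish space into a Polish space has a Borel extension (12.2). For Borel $E$, the map $(\mu,t)\mapsto\mu(E_t)$ is Borel (17.25).

**(B)** Disjoint analytic sets are separated by a Borel set, so a set that is analytic and coanalytic is Borel (14.7, 14.11). A Borel injection is an isomorphism onto a Borel set (15.2). There are universal analytic and coanalytic sets parametrized by $\Omega$ (26.1).

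**(C)** Two coanalytic sets have disjoint coanalytic subsets with the same union (35.1). A coanalytic relation contains the coanalytic graph of a function with the same domain (Novikov–Kondô, 36.14).

**(D)** Borel games are determined (Martin, 20.5).

**(E)** A Borel set $E\subset\Omega^2$ with $\lambda(E_t)>0$ for all $t$ contains the graph of a Borel map $\Omega\to\Omega$ (18.7; see [2]).

## 2. Admissible spaces

For $\mu\in V$ we define a model $M_X(\mu)$ in which the concealed state is displayed and must then be named. Let $Z=\Omega$ and $A=D_n(z)=X$. Fix $o\in\Omega$ and put
$$q_0=\delta_o\otimes\mu,\qquad q_n(z,x,a;\cdot)=\delta_{(x,x)},\qquad r_2(z,x,a)=1_{\{a=x\}}.$$
All other rewards are 0.

The transformed model exists for every $X$. Indeed $p_0=\delta_{(o,\mu)}$, and $p_n(z,v,a;\cdot)$ is the image of $v$ under $x\mapsto(x,\delta_x)$. Let $\Pi^*$ be the deterministic Markov plan that chooses $x$ when $v=\delta_x$, and $x_0$ otherwise. It is measurable, and
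$$F_{\Pi^*}=1\quad\text{for every }\mu\in V. \tag{2}$$

**LEMMA 1.** *The following are equivalent.*

(a) *$X$ is admissible.*

(b) *The models $M_X(\mu)$ have a filter.*

(c) *There is a Borel set $B\subset P(\Omega)\times\Omega$ with $B_\mu\subset X$ and $\mu(B_\mu)=1$ for all $\mu\in V$.*

PROOF. Clearly (a) implies (b). Assume (b), fix $z$ and $a$, and extend $(v,z')\mapsto g_1(z,v,a,z')$ to a Borel map $g:P(\Omega)\times\Omega\to P(\Omega)$. Put
$$B=\{(\mu,z'):g(\mu,z')=\delta_{z'}\}.$$
Let $\mu\in V$. The map $z'\mapsto\delta_{z'}$ solves (1), so uniqueness gives $\mu(B_\mu)=1$. If $z'\in B_\mu$, then $\delta_{z'}\in V$, so $z'\in X$. This is (c).

Assume (c) and take any MDM over $X$. Put $K_n(\theta)=B_{m_n(\theta)}\subset X$. By (1),
$$\int\hat g_n(\theta,z')(K_n(\theta))\,\bar u_n(\theta;dz')=m_n(\theta)(K_n(\theta))=1.$$
The integrand is jointly measurable by (A). Let $g_n=\hat g_n$ where it equals 1, and $g_n=\delta_{x_0}$ elsewhere. This is a filter. ∎

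EXAMPLE 1. Let $X$ be universally null, that is, null for every atomless p.m. Each $\mu\in V$ is then purely atomic, and (c) holds with $B_\mu$ the set of atoms of $\mu$. Uncountable universally null sets exist (see [9]) and are not Borel. Hence admissible spaces need not be standard Borel.

EXAMPLE 2. Let $U\subset\Omega\times\Omega^2$ be universal coanalytic. By (C), uniformize $\{(t,r):(t,r)\in U_t\}$ by a coanalytic graph $Y$, and put $X=\Omega^2\setminus Y$. This analytic set contains the graph of no Borel map $h:\Omega\to\Omega$: if $U_t$ is that graph, then $(t,h(t))\in Y$.

Each section of $X$ omits at most one point, so $\mu_t=\delta_t\otimes\lambda$ lies in $V$. If $B$ satisfied (c), then $\{(t,r):(t,r)\in B_{\mu_t}\}$ would be a Borel subset of $X$ with sections of measure 1. This contradicts (E), so $X$ is not admissible.

By Lemma 1, Example 2 contradicts Corollary 3.6 and the last assertion of Theorem 3.5 in [3]. The conditional measures in [3] are first constructed on a compact cube containing the Souslin space. The gap is that the set of arguments at which they are carried by the Souslin space need not be Borel.

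## 3. Construction of a game

The set in Example 2 was built by diagonalization. To treat a given analytic set we use a variant of the classical perfect set game [8, 21.A], in which the choosing player must also produce a measure.

Let $W=\Omega\times\Omega$. Let $\mathcal D$ be the countable set of finitely supported p.m.'s on $W$ that have rational masses and whose atoms have only finitely many nonzero digits. Let $e_0$ be the empty word. Round $k=1,2,\dots$ consists of two moves.

- Player I names a digit $\beta_k$ and two incomparable finite binary words $e_k^0,e_k^1$ extending $e_{k-1}$.
- Player II names $i_k\in\{0,1\}$ and $\Lambda_k\in\mathcal D$. We put $e_k=e_k^{i_k}$.

The word $e_k$ has length at least $k$, so these words determine a point $\alpha\in\Omega$. The *outcome* of the play is $(\alpha,\beta)\in W$.

Let $E\subset P(W)\times W$ be Borel. Player II wins the game $\mathcal G(E)$ if $(\Lambda_k)$ converges weakly to a p.m. $\Lambda$ with atomless first marginal and $(\alpha,\beta)\in E_\Lambda$. This is a Borel condition on the play.

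**LEMMA 2.** *If $\Lambda(E_\Lambda)>0$ for every $\Lambda\in P(W)$, then II has a winning strategy in $\mathcal G(E)$.*

PROOF. By (D) it suffices to defeat a given strategy of I. We construct a single sequence $(\Lambda_k)$, to be combined with every sequence of choices $i\in\Omega$.

Suppose $\Lambda_1,\dots,\Lambda_{k-1}$ are defined. Together with $i_1,\dots,i_k$ and the strategy of I, they determine $e_k$ and $\beta_1,\dots,\beta_k$. Put
$$\varphi_k(i)=(e_k00\cdots,\ \beta_1\cdots\beta_k00\cdots),$$
and let $\Lambda_k\in\mathcal D$ be the image of $\lambda$ under $\varphi_k$.

Let $\varphi(i)$ be the outcome when II plays $(i_k,\Lambda_k)_{k\ge1}$. Then $\varphi_k\to\varphi$ uniformly, so $\Lambda_k$ converges to the image $\Lambda$ of $\lambda$ under $\varphi$.

Two sequences that first differ at place $k$ select incomparable words in round $k$. So the first coordinate of $\varphi$ is injective, and the first marginal of $\Lambda$ is atomless. Since $\Lambda(E_\Lambda)>0$, some $i$ has $\varphi(i)\in E_\Lambda$. With this $i$, II wins. ∎

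The strategies of II form a Polish space $\mathcal S$, a countable power of the discrete set $\{0,1\}\times\mathcal D$.

**LEMMA 3.** *There is a Borel injection $d:\mathcal S\to\Omega$ such that, for every $\tau\in\mathcal S$ and every $\beta\in\Omega$, some play consistent with $\tau$ has outcome $(d(\tau),\beta)$.*

PROOF. List as $(\pi_j,b_j)$, $j\ge1$, all pairs consisting of a legal position with I to move and a digit. Say that $j$ *excludes* $\alpha$ under $\tau$ if

- the current word at $\pi_j$ is an initial segment of $\alpha$, and
- after no legal move $(b_j,e^0,e^1)$ at $\pi_j$ does $\tau$ select an initial segment of $\alpha$.

For given $\tau$, each $j$ excludes at most one point. If it excluded two, I could offer incomparable initial segments of the two, and $\tau$ would have to select one.

For fixed $j$ the relation of exclusion is closed in $\mathcal S\times\Omega$. As $\Omega$ is compact, the set of $\tau$ under which $j$ excludes a point whose digit number $2j$ is 1 is closed. Let digit number $2j$ of $d(\tau)$ be 0 on this set and 1 off it. Fill the odd places by a fixed Borel injection $\mathcal S\to\Omega$. Then $d$ is a Borel injection, and no $j$ excludes $d(\tau)$ under $\tau$.

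Consequently, in each round $k$, I can name the prescribed digit $\beta_k$ together with two words from which $\tau$ selects an initial segment of $d(\tau)$. ∎

## 4. Analytic spaces

**THEOREM 4.** *Let $X$ be analytic, and let $B\subset P(\Omega)\times\Omega$ be Borel with $\mu(B_\mu)>0$ for all $\mu\in V$. Then there is a Borel set $C$ with*
$$X\subset C\subset\bigcup_{\mu\in V}B_\mu .$$

PROOF. Replace $B_\mu$ by $\Omega$ whenever $\mu(B_\mu)=0$. The set $B$ stays Borel, its sections over $V$ are unchanged, and now $\mu(B_\mu)>0$ for all $\mu\in P(\Omega)$.

(α) *A family of games.* Let $U\subset\Omega\times\Omega^3$ be universal analytic, and write it as the projection of a Borel set $N\subset\Omega\times\Omega^3\times\Omega$. Split the second coordinate of $W$ as $\beta=(y,c)$. For $t\in\Omega$ put
$$N^t=\{(\alpha,y,c):(t,(t,\alpha,y),c)\in N\}\subset W.$$
Thus
$$(t,\alpha,y)\in U_t\iff(\alpha,y,c)\in N^t\text{ for some }c. \tag{3}$$

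If $\Lambda(N^t)>0$, let $\mu(t,\Lambda)$ be the law of $y$ under $\Lambda(\cdot\mid N^t)$, and put
$$E^t_\Lambda=(W\setminus N^t)\cup\{(\alpha,y,c)\in N^t:y\in B_{\mu(t,\Lambda)}\}.$$
If $\Lambda(N^t)=0$, put $E^t_\Lambda=W\setminus N^t$. By (A), these are the sections of a Borel subset of $\Omega\times P(W)\times W$.

In the first case $\Lambda(E^t_\Lambda)\ge\Lambda(N^t)\,\mu(B_\mu)>0$, where $\mu=\mu(t,\Lambda)$. In the second case $\Lambda(E^t_\Lambda)=1$. By Lemma 2, II has a winning strategy in every $\mathcal G(E^t)$.

(β) *Choice of the parameter.* The relation "$\tau$ is winning for II in $\mathcal G(E^t)$" says that a Borel condition holds for all plays. It is therefore coanalytic in $(t,\tau)$. By (C) we can choose winning strategies $\tau_t$ so that $t\mapsto\tau_t$ has a coanalytic graph. Put $\alpha_t=d(\tau_t)$. Since $(t,\tau)\mapsto(t,d(\tau))$ is a Borel injection, $t\mapsto\alpha_t$ also has a coanalytic graph. Hence
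$$R_1=\{(t,\alpha,y):\alpha=\alpha_t\},\qquad R_2=\{(t,\alpha,y):y\notin X\}$$
are coanalytic. By (C) there are disjoint coanalytic sets $R_1'\subset R_1$ and $R_2'\subset R_2$ with $R_1'\cup R_2'=R_1\cup R_2$. From now on fix $t$ with
$$U_t=\Omega^3\setminus R_2'.$$

(γ) *The Borel set.* Put $C=\{y:(t,\alpha_t,y)\in U_t\}$. This set is analytic, and it contains $X$ because $R_2'\subset R_2$. Every triple $(t,\alpha_t,y)$ lies in $R_1$, and so in exactly one of $R_1'$ and $R_2'$. Therefore $C=\{y:(t,\alpha_t,y)\in R_1'\}$ is also coanalytic. By (B) it is Borel.

A triple $(t,\alpha,y)\in U_t$ with $\alpha\ne\alpha_t$ lies in neither $R_1'$ nor $R_2'$, and so not in $R_2$. With (3) this gives
$$(\alpha,y,c)\in N^t,\ \alpha\ne\alpha_t\ \Longrightarrow\ y\in X. \tag{4}$$

(δ) *The second inclusion.* Let $y\in C$. By (3), choose $c$ with $(\alpha_t,y,c)\in N^t$. By Lemma 3 this point is the outcome of a play consistent with $\tau_t$. Since II wins that play, there is a $\Lambda$ with atomless first marginal such that $(\alpha_t,y,c)\in E^t_\Lambda$.

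By the definition of $E^t$ we have $\Lambda(N^t)>0$ and $y\in B_\mu$, where $\mu=\mu(t,\Lambda)$. The set $\{\alpha=\alpha_t\}$ is $\Lambda$-null. So by (4), $\mu$ gives measure 1 to every Borel set containing $X$. That is, $\mu\in V$. ∎

Call a family $(\sigma^\mu)_{\mu\in V}$ of plans in $\Delta$ *measurable* if each $\sigma_n^\mu(h;\cdot)$ is a t.p. jointly in $\mu$ and the observed history $h$.

**THEOREM 5.** *For analytic $X$ the following are equivalent.*

(a) *$X$ is standard Borel.*

(b) *$X$ is admissible.*

(c) *There is a measurable family $(\sigma^\mu)$ such that $G_{\sigma^\mu}>0$ in $M_X(\mu)$ for every $\mu\in V$.*

*In particular, if $X$ is analytic and not standard Borel, every measurable family earns 0 for some prior, although $\Pi^*$ earns 1 for all priors.*

PROOF. If (a) holds, Lemma 1 applies with $B_\mu=X$ and gives (b). If (b) holds, take $B$ from Lemma 1. Let $\sigma^\mu$ choose the present observation if it lies in $B_\mu$, and $x_0$ otherwise. This family is measurable and earns 1.

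Assume (c). Given the second observation $z$, the second action has law
$$\kappa(\mu,z)=\int\sigma_2^\mu(o,a_1,z;\cdot)\,\sigma_1^\mu(o;da_1)\in V.$$
Therefore
$$G_{\sigma^\mu}=\int\kappa(\mu,z)(\{z\})\,\mu(dz). \tag{5}$$
Extend $\kappa$ to a Borel map $P(\Omega)\times\Omega\to P(\Omega)$, and let $B$ be the Borel set $\{(\mu,z):\kappa(\mu,z)(\{z\})>0\}$.

For $\mu\in V$ we have $\mu(B_\mu)>0$ by (5). We also have $B_\mu\subset X$, because the atoms of $\kappa(\mu,z)$ lie in $X$. Theorem 4 now gives a Borel set $C$ with $X\subset C\subset X$. ∎

## 5. Coanalytic and projective spaces

Consider the statement

**(P)** Every uncountable coanalytic set contains a nonempty perfect set.

It holds exactly when $\omega_1^{L[a]}$ is countable for every $a\in\Omega$, and in that case $\omega_1$ is inaccessible in every $L[a]$. It fails in the constructible universe and is consistent relative to an inaccessible cardinal. For these facts and for Shoenfield's absoluteness theorem see [7, Chapters 25 and 26].

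**LEMMA 6.** *Let $X$ be admissible.*

(a) *If $X$ is coanalytic, there is a countable ordinal $\xi$ such that every Borel subset of $X$ is contained in a $\boldsymbol\Sigma^0_\xi$ subset of $\Omega$ that is contained in $X$.*

(b) *If $X$ is projective and projective games are determined, then $X$ is Borel.*

PROOF. Take $B$ from Lemma 1, modified as before so that $\mu(B_\mu)>0$ for all $\mu$. We use games of Wadge's type, in which I and II alternately name the digits of $x\in\Omega=\Omega^2$ and of $y\in\Omega$ respectively. The strategies of II are parametrized by $t\in\Omega$, and the response $y=f_t(x)$ is continuous in $(t,x)$.

Let $\mu_t$ be the image of $\lambda$ under $r\mapsto f_t(t,r)$. By (E) there is a Borel map $h$ with
$$f_t(t,h(t))\in B_{\mu_t}\quad\text{for all }t. \tag{6}$$
Let $H$ be its graph, and choose $\xi$ with $H\in\boldsymbol\Sigma^0_\xi$.

Let $X_0,X_1\subset\Omega$ be such that $B_\mu\subset X_1$ whenever $\mu$ gives $X_0$ outer measure 1. Declare that II wins if
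$$(x\notin H\text{ and }y\in X_0)\quad\text{or}\quad(x\in H\text{ and }y\notin X_1).$$
No strategy $t$ of II is winning. Otherwise $f_t(t,r)\in X_0$ for all $r\ne h(t)$, so $B_{\mu_t}\subset X_1$, and by (6) II loses against $x=(t,h(t))$.

If the game is determined, a winning strategy of I therefore gives a continuous map $f:y\mapsto x$ with
$$X_0\subset f^{-1}(H)\subset X_1 .$$

For (b) take $X_0=X_1=X$. For (a) let $X_0\subset X$ be Borel. The union of the $B_\mu$ with $\mu(X_0)=1$ is an analytic subset of $X$. By (B) it lies in a Borel set $X_1\subset X$. The game is then Borel, and (D) applies. ∎

The next lemma is an instance of Stern's absoluteness principle (see Hjorth [6]). We include the argument for completeness.

**LEMMA 7.** *Assume* (P). *A coanalytic set $X$ that satisfies the conclusion of Lemma 6(a) is Borel.*

PROOF. Write $X$ as the set of $y$ for which a tree $T(y)$, depending continuously on $y$, is well-founded. For $\delta<\omega_1$ let $X^\delta\subset X$ be the Borel set on which the rank is less than $\delta$. Choose $a\in\Omega$ coding $T$ and $\xi$.

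We use Borel codes of the following form. A code of level 0 describes a clopen set. A code $c$ of level $\eta$, where $0<\eta\le\xi$, is a sequence of codes $c^n$ of levels $\eta_n<\eta$, and it describes $[c]=\bigcup_n(\Omega\setminus[c^n])$. The sequences $(\eta_n)$ are fixed in $L[a]$ and list every smaller ordinal infinitely often.

We also define *descriptions*, inside $L[a]$. A description of level 0 is a set of words, and denotes the corresponding open set. A description of level $\eta>0$ is any set of descriptions of lower levels, and denotes the union of the complements of the sets they denote. Since $\omega_1$ is inaccessible in $L[a]$, there are only countably many descriptions of levels at most $\xi$. They denote a countable family $\mathcal K$ of Borel sets.

Fix an infinite $\delta<\omega_1$ and force over $L[a]$ with finite sequences from $\delta$. There are only countably many dense sets in $L[a]$, so the generic sequences $\gamma$ are comeager in $\delta^{\mathbb N}$.

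The true statement "some code $c$ of level $\xi$ satisfies $X^\delta\subset[c]\subset X$" is $\Sigma^1_2$ in $a$ and a code for $\delta$. By Shoenfield's theorem it holds in each $L[a][\gamma]$, and a witness there is a true witness. So there is a name $\dot c\in L[a]$ with
$$X^\delta\subset[\dot c_\gamma]\subset X\quad\text{for all generic }\gamma. \tag{7}$$

For any name $\dot b$ of a code of level $\eta\le\xi$ and any condition $p$, let $Y(\dot b,p)$ be the set of $y$ such that $y\in[\dot b_\gamma]$ for a nonmeager set of $\gamma\supset p$. At level 0 this is the union of the clopen sets that some extension of $p$ forces to be $[\dot b]$. At higher levels the Baire property gives
$$Y(\dot b,p)=\bigcup_n\ \bigcup_{p'\supset p}\bigl(\Omega\setminus Y(\dot b^n,p')\bigr).$$
This recursion assigns, inside $L[a]$, a description of level $\eta$ to $Y(\dot b,p)$. Hence $Y(\dot c,\emptyset)\in\mathcal K$, and (7) gives $X^\delta\subset Y(\dot c,\emptyset)\subset X$. As $\delta$ was arbitrary, $X$ is the union of a subfamily of $\mathcal K$. ∎

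**THEOREM 8.** *The statement "every admissible coanalytic set is Borel" is equivalent to* (P). *Under projective determinacy, every admissible projective set is Borel.*

PROOF. If (P) fails, take an uncountable coanalytic set without a nonempty perfect subset. It is universally measurable and all its Borel subsets are countable. So it is universally null and not Borel, and by Example 1 it is admissible. The rest follows from Lemmas 6 and 7. ∎

## 6. Equivalence of the models for a fixed start

Theorem 5 concerns plans that serve all priors at once. For a single initial distribution the boundary lies elsewhere. The necessity part of the next theorem adapts the classical counterexample to regular conditional probabilities (compare [4]).

**THEOREM 9.** *A set $X\subset\Omega$ is universally measurable if and only if, for every MDM over $X$, the transformed model exists and for each $\Pi\in\Gamma$ there is a $\sigma\in\Delta$ with $F_\Pi=G_\sigma$.*

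PROOF. Let $X$ be universally measurable. Each $m_n(\theta)$ is carried by a Borel subset of $X$. By (1), the same set carries $\hat g_n(\theta,z')$ for almost all $z'$. So the transformed model exists. For measurable $h\ge0$, (1) also gives
$$\int h(z',x)\,u_n(\theta;d(z',x))=\iint h(z',x)\,v'(dx)\,p_n(\theta;d(z',v')).$$
This is Lemma 1 of [11]. It is the only property of $p_n$ used in Lemma 2 and Theorem 3 of [11], which show that $F_\sigma$ is defined and equals $G_\sigma$ for $\sigma\in\Delta$.

Let $\Pi\in\Gamma$. The p.m. $\sum_{n\ge1}2^{-n}\int v_n(\cdot)\,dQ_\Pi$ is carried by a Borel set $K\subset X$. Thus $v_n(K)=1$ for all $n$, $Q_\Pi$-almost surely. Put $g_n=\hat g_n$ where $\hat g_n$ gives $K$ measure 1, and $g_n=\delta_{x_0}$ elsewhere. These maps are measurable and $V$-valued, and $Q_\Pi$-almost surely
$$v_1=g_0(z_1),\qquad v_{n+1}=g_n(z_n,v_n,a_n,z_{n+1}).$$
Substituting this recursion into $\Pi$ gives a plan $\sigma\in\Delta$ with $\sigma_n=\Pi_n$ almost surely. By induction on the length of the history, $Q_\sigma=Q_\Pi$. Hence $F_\Pi=F_\sigma=G_\sigma$.

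Conversely, let $X$ be nonmeasurable for some p.m. Conditioning on the difference between a Borel hull and a Borel kernel of $X$ gives a $\mu\in V$ for which $X$ has inner measure 0. For any $\sigma\in\Delta$ in $M_X(\mu)$, the integrand of (5) vanishes outside a Borel subset of $X$. So $G_\sigma=0$, whereas $F_{\Pi^*}=1$ by (2). ∎

## 7. Concluding remarks

The failure of the filter in $M_X(\mu)$ does not involve the actions, and the observed space is compact metric. The gap in rewards in Theorem 5 uses the action space $A=X$, which the assumptions of [11] allow. Both statements concern ordinary joint measurability. They do not conflict with the weaker measurability obtained in [3, Theorem 3.4].

One might expect Theorem 5 to have a proof by the usual methods of measure theory. Let $\mathrm{ZFC}^-_k$ be ZFC with the power set axiom replaced by the existence of $k$ iterated power sets of $\mathbb N$. Reimann and Slaman [10, Theorem 2] show that for each $k$ there is an $n$ for which $\mathrm{ZFC}^-_k$ does not prove

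**(R$_n$)** All but countably many points of $\Omega$ are $n$-random for some atomless p.m.

**THEOREM 10.** *For no $k\in\mathbb N$ does $\mathrm{ZFC}^-_k$ prove that every analytic set satisfying condition* (c) *of Lemma 1 is Borel.*

PROOF. We derive (R$_n$) from this assertion. All sets below are handled through their codes, so the derivation needs no power sets.

In [10] measures are represented through a continuous surjection $\Omega\to P(\Omega)$. Let $S_\mu$ be the set of points that are $n$-random for $\mu$ relative to the lexicographically least representation of $\mu$. The relation $y\in S_\mu$ is Borel, and $\mu(S_\mu)=1$. Let $X$ be the union of the $S_\mu$ over all atomless $\mu$. It is analytic.

Let $B_\mu$ consist of the atoms of $\mu$ together with $S_{\mu'}$, where $\mu'$ is the normalized atomless part of $\mu$. The second set is omitted if that part is zero. Then $B$ satisfies Lemma 1(c), so $X$ is Borel.

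The complement of $X$ is thus a Borel set that is null for every atomless p.m. It contains no copy of $\Omega$ and is therefore countable. This proves (R$_n$). ∎
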